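\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\err}{err}

\title{Optimal rates for computing the Fourier transform from samples under polynomial and Gaussian decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately $\hat f$ can be computed, uniformly on $\R$, from $N$ values of $f$ when only decay bounds for $f$ and $\hat f$ are known. Potts and Tasche estimated this error for the trigonometric sampling polynomial. We improve their rates in two settings and prove matching lower bounds.

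For polynomial decay of orders $a,b>1$, their estimate gives $N^{-b(a-1)/(a+b-1)}$, and we show that no deterministic algorithm has a better rate. A randomized correction, which can be evaluated by NFFTs in almost linear time, has the expected error $(N^{1/2-a}\sqrt{\log N})^{b/(a+b-1)}$. This order is optimal among randomized algorithms, including the logarithm.

For Gaussian decay $\e^{-rx^2}$ and $\e^{-sv^2}$ with $\theta=\sqrt{rs}/\pi<1$, their estimate has the exponential rate $\e^{-\pi\theta N/4}$. We prove that the optimal deterministic error is $\e^{-\kappa(\theta)N}$ up to powers of $N$, where $\kappa(\theta)$ is given by the conformal modulus of a half-plane with a lens removed. It satisfies $\kappa(\theta)\ge\frac\pi4\arcsin\theta>\frac\pi4\theta$ and tends to infinity as $\theta\to1$.

\smallskip
\noindent AMS \emph{Subject Classifications}: 42A38, 41A46, 65C05, 65T50
\end{abstract}

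\section{Introduction}

The usual way to compute the Fourier transform
$\hat f(v)=\int_\R f(x)\,\e^{-2\pi\ii xv}\dd x$
is to replace it on $[-P/2,P/2]$ by the \emph{sampling polynomial}
\[
s_{P,L}(v):=\frac1P\sum_{n\in[LP]}f\Big(\frac nP\Big)\,\e^{-2\pi\ii nv/P},
\qquad [M]:=\Big\{n\in\Z:-\frac M2<n\le\frac M2\Big\},
\]
where $L,P\in2\mathbb N$. It needs $LP$ samples and can be evaluated at arbitrary nodes by the nonequispaced fast Fourier transform (NFFT). Let $W$ be the Wiener amalgam space of continuous functions with $\sum_{k\in\Z}\max_{[k,k+1]}|f|<\infty$, and put
\[
\delta(f,L):=\max_{|x|\le L/2}\sum_{k\ne0}|f(x+kL)|.
\]
The main theorem of D.~Potts and M.~Tasche \cite[Theorem~3.5]{PT}, multiplied by $\sqrt L$, states that
\begin{equation}\label{eq:PT}
\max_{|v|\le P/2}|\hat f(v)-s_{P,L}(v)|\le\delta(\hat f,P)+L\,\delta(f,L)
\qquad\text{for } f,\hat f\in W.
\end{equation}
Since $|\hat f(v)|\le\delta(\hat f,P)$ for $|v|>P/2$, the same bound holds on all of $\R$ if we return zero outside $[-P/2,P/2]$.

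The question of this paper is whether the same number of samples can give a smaller error under the same hypotheses. We use the decay classes of \cite{PT}, with constants normalized to one:
\begin{align*}
\mathcal P&:=\{f\in C(\R):|f(x)|\le(1+|x|)^{-a},\ |\hat f(v)|\le(1+|v|)^{-b}\},&&a,b>1,\\
\mathcal E&:=\{f\in C(\R):|f(x)|\le\e^{-r|x|^\alpha},\ |\hat f(v)|\le\e^{-s|v|^\beta}\},&&r,s,\alpha,\beta>0.
\end{align*}
For $\alpha=\beta=2$ we write $\mathcal G$ instead of $\mathcal E$ and set $\theta:=\sqrt{rs}/\pi$. By Hardy's theorem \cite{Ha}, $\mathcal G$ spans a space of dimension at most one unless $\theta<1$.

A \emph{deterministic algorithm} $\mathcal A$ evaluates $f$ at no more than $N$ real nodes, which may be chosen adaptively, and returns a function $\mathcal Af$ on $\R$. It need not be linear. A \emph{randomized algorithm} is a random choice of such an algorithm, with measurable error. For a class $\mathcal F$, the minimal errors are
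\[
e_N(\mathcal F):=\inf_{\mathcal A\ \mathrm{det.}}\ \sup_{f\in\mathcal F}\|\hat f-\mathcal Af\|_\infty,
\qquad
e_N^{\rm ran}(\mathcal F):=\inf_{\mathcal A\ \mathrm{rand.}}\ \sup_{f\in\mathcal F}\E\|\hat f-\mathcal Af\|_\infty .
\]
Our contributions are the following.
\begin{enumerate}[label=(C\arabic*)]
\item Theorem~\ref{thm:general} extends \eqref{eq:PT}, for all $f,\hat f\in W$, to a sampling polynomial with a randomized correction. If $f$ decays with order $a>1$, then with $\mathcal O(LP)$ samples and high probability the truncation term $L^{1-a}$ becomes $L^{1-a}\sqrt{\log(LP)/(LP)}$.
\item Theorem~\ref{thm:poly} determines the orders of $e_N(\mathcal P)$ and $e_N^{\rm ran}(\mathcal P)$. The correction is optimal, and its gain is impossible without randomization.
\item Theorem~\ref{thm:gauss} determines $e_N(\mathcal G)$ up to powers of $N$ for every $\theta\in(0,1)$. A deterministic linear method is exponentially more accurate, in the worst case, than $s_{P,L}$ with any choice of $L$ and $P$ such that $LP=N$.
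\item Theorem~\ref{thm:sub} shows that for $1/\alpha+1/\beta>1$ no deterministic algorithm improves the leading term of the exponent given by \eqref{eq:PT}.
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:ran} contains (C1) and (C2), and Section~\ref{sec:gauss} contains (C3) and (C4). Section~\ref{sec:cost} treats the cost. Throughout, $c$ and $C$ are positive constants that depend only on the decay parameters and may change from line to line. The same applies to the constants in $\asymp$.

\section{Literature review}\label{sec:lit}

\subsection{Discrete approximations of the Fourier transform}

M.~Ehler, K.~Gr\"ochenig and A.~Klotz \cite{EGK} estimated the Euclidean error of $s_{P,L}$ on a grid. The uniform estimate \eqref{eq:PT} was carried over to the cosine and sine transforms in \cite{PPT}. The lower bounds in \cite{PT,PPT} concern these particular sums. D.~Potts and L.~Weidensager \cite{PW} use deterministic nonequispaced nodes and prove pointwise and $L_p$ bounds for $p<\infty$. Their proven rates reach that of \cite{EGK} in a limiting case and are weaker otherwise.

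For the class $\mathcal G$, M.\,K.~Vemuri \cite{Ve} showed that the Hermite coefficients are of size $\mathcal O(k^{-1/4}\e^{-k\artanh(\theta)/2})$. Optimal sampling of analytic functions that decay on strips was studied by M.~Sugihara \cite{Su} and recently by W.~\'Sliwa \cite{Sl}. Their classes are defined by bounds on a strip, not by separate bounds on $f$ and $\hat f$.

\subsection{Tools from earlier work}

Randomly dilated and shifted lattices are due to D.~Krieg and E.~Novak \cite{KN}, and Lemma~\ref{lem:var} is a one-dimensional form of M.~Ullrich's variance estimate \cite{Ul}. Taking medians to raise the confidence is standard, see \cite{KR,PCDGK}. The lower bounds of Section~\ref{sec:ran} combine Bakhvalov's bump functions (see \cite{No}) with the estimates of R.~Salem and A.~Zygmund \cite{SZ}.

In Section~\ref{sec:gauss}, the substitution $t=x^2$ comes from Hardy's proof \cite{Ha}. That conformal moduli and Blaschke products govern the widths of classes of analytic functions goes back to \cite{Er,FM}. The choice of nodes by a maximal determinant is taken from \cite[Proposition~1.2.5]{No}. Localized exponentials, as in the proof of Theorem~\ref{thm:sub}, also give the lower bounds in \cite{Sl}.

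\subsection{What is new}

It was observed in \cite[Remark~3.12]{PT} that the maximum of the truncation remainder can exceed its quadratic mean by the factor $\sqrt{LP}$. Our randomized correction recovers this factor in the uniform norm, up to a logarithm that we prove to be necessary. For Gaussian decay, we reduce the sampling problem to rational approximation on a lens. The resulting exponent is strictly larger than the exponents of both the sampling polynomial and the Hermite expansion. To our knowledge, the rates in the last column of the following table are new.

\begin{center}\small
\begin{tabular}{lll}
\hline
class & rate from \eqref{eq:PT} & optimal rate\\
\hline
$\mathcal P$ & $N^{-b(a-1)/(a+b-1)}$ & $(N^{1/2-a}\sqrt{\log N})^{b/(a+b-1)}$, randomized\\
$\mathcal P$, $a=b=2$ & $N^{-2/3}$ & $N^{-1}(\log N)^{1/3}$, randomized\\
$\mathcal G$, $\theta<1$ & $\e^{-(\pi\theta/4+o(1))N}$ & $\e^{-\kappa(\theta)N}N^{\mathcal O(1)}$, deterministic\\
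\hline
\end{tabular}
\end{center}

\section{Uniform approximation by corrected sampling polynomials}\label{sec:ran}

\subsection{Random trapezoidal sums}

Let $h$ be a bounded measurable function with compact support, and let $Q>0$. Draw $q\in[Q,2Q]$ and $u\in[0,1)$ uniformly and independently, and set
\begin{equation}\label{eq:T}
T_Qh(v):=\frac1q\sum_{k\in\Z}h\Big(\frac{k+u}q\Big)\,\e^{-2\pi\ii(k+u)v/q}.
\end{equation}

\begin{lemma}\label{lem:var}
For every $v\in\R$ we have $\E\,T_Qh(v)=\hat h(v)$ and $\E|T_Qh(v)-\hat h(v)|^2\le\frac3{2Q}\|h\|_2^2$.
\end{lemma}

\begin{proof}
For fixed $q$, the sum \eqref{eq:T} is a bounded $1$-periodic function of $u$ with Fourier coefficients $\hat h(v+\ell q)$, $\ell\in\Z$. This gives the mean. By Parseval's identity, the variance equals
\[
\frac1Q\int_Q^{2Q}\sum_{\ell\ne0}|\hat h(v+\ell q)|^2\dd q
=\frac1Q\int_\R|\hat h(v+y)|^2\sum_{|y|/(2Q)\le\ell\le|y|/Q}\frac1\ell\,\dd y .
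\]
If $\ell_0\ge1$ is the first index of the inner sum, that sum is at most $\sum_{\ell=\ell_0}^{2\ell_0}1/\ell\le3/2$. Plancherel's theorem finishes the proof.
\end{proof}

\subsection{The uniform approximation error}

Fix $L,P\in2\mathbb N$, an integer $J\ge1$, numbers $Q_1,\dots,Q_J>0$ and an odd number $\nu$. Put $L_j:=2^jL$ and $I_j:=[L_jP]\setminus[L_{j-1}P]$. Let $h_j$ be the step function which equals $f(n/P)$ on $[\frac{n-1/2}P,\frac{n+1/2}P)$ for $n\in I_j$ and vanishes elsewhere. It is carried by two intervals of length $L_j/4$, and one value of $h_j$ costs at most one value of $f$. Define
\[
m:=\sum_{j=1}^JQ_jL_j,\qquad
\Sigma^2:=\sum_{j=1}^J\frac{\|h_j\|_2^2}{Q_j}
=\sum_{j=1}^J\frac1{Q_jP}\sum_{n\in I_j}\Big|f\Big(\frac nP\Big)\Big|^2,\qquad
D:=L_J\lceil\sqrt m\,\rceil .
\]
With $\sinc t:=\sin(\pi t)/(\pi t)$ and independent random parameters for each $j$, let
\[
Y(v):=\frac1{\sinc(v/P)}\sum_{j=1}^JT_{Q_j}h_j(v),\qquad|v|\le P/2,
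\]
and let $Y_1,\dots,Y_\nu$ be independent copies of $Y$. For $|v|\le P/2$, let $v^*$ be a nearest point of the grid $\mathcal V:=D^{-1}\Z\cap[-P/2,P/2]$. The \emph{corrected sampling polynomial} is
\begin{equation}\label{eq:corr}
\tilde s(v):=s_{P,L}(v)+\operatorname{median}\{Y_1(v^*),\dots,Y_\nu(v^*)\},
\end{equation}
where the median is taken separately in the real and imaginary parts. For $|v|>P/2$ we set $\tilde s(v):=0$.

\begin{theorem}\label{thm:general}
Let $f,\hat f\in W$, $\eta\in(0,1)$ and $\nu\ge2\log_2((DP+1)/\eta)$. Then $\tilde s$ uses at most $LP+\nu(m+2J)$ values of $f$, all on the grid $P^{-1}\Z$, and with probability at least $1-\eta$,
\begin{equation}\label{eq:general}
\|\hat f-\tilde s\|_\infty\le\delta(\hat f,P)+L_J\,\delta(f,L_J)+10\,\Sigma .
\end{equation}
\end{theorem}

\begin{proof}
Each sum $T_{Q_j}h_j$ has at most $2(2Q_jL_j/4+1)=Q_jL_j+2$ nodes in the two intervals that carry $h_j$. This gives the number of samples.

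Let $\sigma:=s_{P,L_J}-s_{P,L}$. Then $\sum_j\hat h_j(v)=\sinc(v/P)\,\sigma(v)$, and $\sinc(v/P)\ge2/\pi$ for $|v|\le P/2$. By Lemma~\ref{lem:var} and independence,
\[
\E|Y(v)-\sigma(v)|^2\le\tfrac38\pi^2\Sigma^2 .
\]
Thus $|Y(v)-\sigma(v)|>\sqrt3\,\pi\Sigma$ has probability at most $1/8$. The probability that this happens for at least half of the $\nu$ copies is at most $2^\nu8^{-\nu/2}=2^{-\nu/2}$. If it happens for fewer than half, the median lies within $\sqrt6\,\pi\Sigma$ of $\sigma(v)$. Since $\mathcal V$ has $DP+1$ points, this holds simultaneously for all $v\in\mathcal V$ with probability at least $1-\eta$.

Termwise differentiation and the Cauchy--Schwarz inequality give
\[
\|\sigma'\|_\infty\le\pi L_J\sum_j\|h_j\|_1\le\pi L_J\sum_j\sqrt{L_j}\,\|h_j\|_2\le\pi L_J\sqrt m\,\Sigma .
\]
Hence $|\sigma(v)-\sigma(v^*)|\le\frac\pi2\Sigma$. As $\sqrt6\,\pi+\frac\pi2<10$, we obtain $|s_{P,L_J}-\tilde s|\le10\,\Sigma$ on $[-P/2,P/2]$. It remains to apply \eqref{eq:PT} with $L_J$ in place of $L$.
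\end{proof}

Without the correction, that is, for $J=0$, the estimate \eqref{eq:general} reduces to \eqref{eq:PT}. With it, the samples between $L/2$ and $L_J/2$ enter only through a sum of squares.

\begin{corollary}\label{cor:poly}
Let $L,P\in2\mathbb N$ and $a>1$. The parameters $J,Q_j,\nu$ can be chosen, depending only on $L,P,a$, so that $\tilde s$ uses at most $C\,LP$ samples and the following holds. If $f\in C(\R)$ satisfies $|f(x)|\le(1+|x|)^{-a}$ and $\hat f\in W$, then with probability at least $1-(LP)^{-a}$,
\[
\|\hat f-\tilde s\|_\infty\le\delta(\hat f,P)+C\,L^{1-a}\sqrt{\frac{\log(LP)}{LP}} .
\]
\end{corollary}

\begin{proof}
Let $\nu$ be the least odd integer with $\nu\ge C_1\log(LP)$, and take
\[
J:=\Big\lceil\frac{\log_2(LP)}{2(a-1)}\Big\rceil,\qquad Q_j:=2^{-ja}\,\frac P\nu .
\]
Then $\nu m=LP\sum_j2^{j(1-a)}\le C\,LP$. In particular, $DP+1\le(LP)^C$ with $C$ independent of $C_1$. So for large $C_1=C_1(a)$, Theorem~\ref{thm:general} applies with $\eta=(LP)^{-a}$. The number of samples is at most $C\,LP$, because $\nu J\le C\log^2(LP)$.

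By \cite[Lemma~3.9]{PT}, $f\in W$ and $\delta(f,L_J)\le CL_J^{-a}$. Hence $L_J\delta(f,L_J)\le CL^{1-a}(LP)^{-1/2}$. Finally, $\|h_j\|_2^2\le CL_j^{1-2a}$ gives
\[
\Sigma^2\le C\,\frac{\nu L^{1-2a}}P\sum_j2^{j(1-a)}\le C\,L^{2-2a}\,\frac{\log(LP)}{LP}.\qedhere
\]
\end{proof}

The corollary also covers mixed decay. If $|\hat f(v)|\le\e^{-s|v|^\beta}$, we take $P$ to be a large multiple of $(\log N)^{1/\beta}$. Up to powers of $\log N$, the rate $N^{1-a}$ from \eqref{eq:PT} then improves to $N^{1/2-a}$.

\subsection{Lower bounds for all algorithms}

We shall use the following standard fact several times. Run a deterministic algorithm on the zero function. If $f$ vanishes at the nodes of this run, then $f$ and $-f$ produce the same output, so
\begin{equation}\label{eq:fool}
\max\{\|\hat f-\mathcal Af\|_\infty,\ \|-\hat f-\mathcal A(-f)\|_\infty\}\ge\|\hat f\|_\infty .
\end{equation}
We also need a uniform version of a result of \cite{SZ}, and we include a proof.

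\begin{lemma}\label{lem:SZ}
Let $U$ be a set of $k\ge2$ positive integers, and let $\epsilon_n$ be independent uniform signs. Then
$\E\max_t\big|\sum_{n\in U}\epsilon_n\e^{-2\pi\ii nt}\big|\ge\frac16\sqrt{k\log k}$.
\end{lemma}

\begin{proof}
It suffices to treat the real part $X(t):=\sum_{n\in U}\epsilon_n\cos2\pi nt$. Put $\lambda^2:=(\log k)/(2k)<1$ and
\[
Z_t:=\prod_{n\in U}(1+\lambda\epsilon_n\cos2\pi nt)\ge0,\qquad Z:=\int_0^1Z_t\dd t .
\]
Then $\E(Z\|X\|_\infty)\ge\int_0^1\E(Z_tX(t))\dd t=\lambda k/2$.

The function $H(t,y):=\sum_{n\in U}\cos2\pi nt\,\cos2\pi ny$ on $[0,1]^2$ satisfies $|H|\le k$, $\iint H=0$ and $\iint H^2=k/4$. From $1+x\le\e^x\le1+x+\frac12x^2\e^{|x|}$ we get
\[
\E Z^2\le\iint\e^{\lambda^2H}\le1+\frac{\lambda^4k}8\,\e^{\lambda^2k}=1+\frac{\log^2k}{32\sqrt k}\le2 .
\]
By the Cauchy--Schwarz inequality, $\E\|X\|_\infty^2\ge(k\log k)/16$. The Khinchin--Kahane inequality $\E\|X\|_\infty^2\le2(\E\|X\|_\infty)^2$, see \cite{LO}, gives the claim.
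\end{proof}

\begin{theorem}\label{thm:poly}
Let $a,b>1$. As $N\to\infty$,
\[
e_N(\mathcal P)\asymp N^{-\frac{b(a-1)}{a+b-1}},\qquad
e_N^{\rm ran}(\mathcal P)\asymp\bigg(\frac{\sqrt{\log N}}{N^{a-1/2}}\bigg)^{\frac b{a+b-1}} .
\]
\end{theorem}

\begin{proof}
Put $P_1:=N^{(a-1)/(a+b-1)}$ and $P_2:=(N^{a-1/2}/\sqrt{\log N})^{1/(a+b-1)}$. Both tend to infinity and are $o(N)$. The asserted orders are $P_1^{-b}$ and $P_2^{-b}$, and
\begin{equation}\label{eq:bal}
(P_1/N)^{a-1}=P_1^{-b},\qquad(P_2/N)^{a-1}\sqrt{(\log N)/N}=P_2^{-b}.
\end{equation}

\emph{Upper bounds.} We have $\delta(\hat f,P)\le CP^{-b}$ and $\delta(f,L)\le CL^{-a}$. Use \eqref{eq:PT} with $P\asymp P_1$, or Corollary~\ref{cor:poly} with $P\asymp P_2$. In both cases take $L\asymp N/P$ so small that at most $N$ samples are needed. In the second case we project the output onto the closed unit disk. Since $|\hat f|\le1$, this does not increase the error. The exceptional event then contributes at most $2(LP)^{-a}=o(P_2^{-b})$ to the expectation.

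\emph{Test functions.} Fix a nonzero $\psi\in C^\infty(\R)$ with $0\le\psi\le1$ and support in $(-\frac14,\frac14)$. For real $P\in[1,N]$, $A>0$ and $\epsilon\in\{-1,0,1\}^{2N}$, let
\[
f_\epsilon(x):=A\sum_{n=1}^{2N}\epsilon_n\psi(Px-n),\qquad S_\epsilon(t):=\sum_{n=1}^{2N}\epsilon_n\e^{-2\pi\ii nt}.
\]
Then $\hat f_\epsilon(v)=\frac AP\hat\psi(v/P)S_\epsilon(v/P)$. We have $1+|x|\le4N/P$ on the support of $f_\epsilon$, and $|\hat\psi(v/P)|\le CP^b(1+|v|)^{-b}$. Moreover, $\re\hat\psi\ge c$ on $[-\frac12,\frac12]$. Therefore
\begin{gather}
f_\epsilon\in\mathcal P\quad\text{if}\quad A\le c_1\min\big\{(P/N)^a,\ P^{1-b}/\|S_\epsilon\|_\infty\big\},\label{eq:member}\\
\|\hat f_\epsilon\|_\infty\ge c_2\,\frac AP\,\|S_\epsilon\|_\infty .\label{eq:size}
\end{gather}

\emph{Deterministic lower bound.} In the run on the zero function, at least $N$ of the $2N$ disjoint bumps contain no node. Let $\epsilon$ be the indicator of $N$ of them, so that $\|S_\epsilon\|_\infty=N$. Take $P=P_1$ and the largest $A$ allowed by \eqref{eq:member}. By \eqref{eq:fool}, \eqref{eq:size} and \eqref{eq:bal}, the worst-case error is at least $cP_1^{-b}$.

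\emph{Randomized lower bound.} Let $\epsilon$ be uniform on $\{-1,1\}^{2N}$. By Bernstein's inequality, $\|S_\epsilon\|_\infty\le2\max_k|S_\epsilon(k/(16N))|$. Hoeffding's inequality and a union bound then show, for a suitable $C_0$, that
\[
\Omega:=\{\epsilon:\|S_\epsilon\|_\infty\le C_0\sqrt{N\log N}\}
\]
has probability at least $1-1/N$. Take $P=P_2$ and
$A:=c_1\min\{(P/N)^a,\ P^{1-b}/(C_0\sqrt{N\log N})\}$.
Then $f_\epsilon\in\mathcal P$ for all $\epsilon\in\Omega$.

Fix one deterministic realization of the algorithm, and let $\err(\epsilon)$ be its error for $f_\epsilon$. Let $U=U(\epsilon)$ be the set of bumps that contain no node of this run, so $|U|\ge N$. Changing signs in $U$ does not change the run. Hence the cube splits into subcubes on which $U$ is fixed and the signs in $U$ are free. Let $\epsilon'$ arise from $\epsilon$ by reversing all signs in $U$, and put $\epsilon_U:=(\epsilon-\epsilon')/2$. The map $\epsilon\mapsto\epsilon'$ is an involution, and $\err(\epsilon)+\err(\epsilon')\ge2\|\hat f_{\epsilon_U}\|_\infty$.

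We now use \eqref{eq:size}, Lemma~\ref{lem:SZ} on each subcube, and $\|S_{\epsilon_U}\|_\infty\le2N$. This gives
\[
\E_\epsilon\big(\err(\epsilon)\,1_{\epsilon\in\Omega}\big)
\ge c_2\frac AP\,\E_\epsilon\big(\|S_{\epsilon_U}\|_\infty\,1_{\epsilon,\epsilon'\in\Omega}\big)
\ge c_2\frac AP\Big(\frac16\sqrt{N\log N}-4\Big).
\]
By \eqref{eq:bal}, this is at least $cP_2^{-b}$ for large $N$. Averaging over the realizations, we find $\epsilon\in\Omega$ for which the expected error is at least $cP_2^{-b}$.
\end{proof}

\section{Uniform approximation under Gaussian decay}\label{sec:gauss}

\subsection{The lens and its modulus}

Let $0<\theta<1$ and $\mathbb H:=\{z:\re z>0\}$. The Gaussian $g_z(x):=\e^{-\pi zx^2}$, $z\in\mathbb H$, has the Fourier transform $z^{-1/2}g_{1/z}$. Thus $g_z$ and $\hat g_z$ both decay at least like $g_\theta$ exactly when $z$ lies in
\[
\K:=\{z\in\mathbb H:\re z\ge\theta,\ \re(1/z)\ge\theta\}.
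\]
This convex lens is the intersection of a half-plane with the disk $\mathcal D:=\{|z-\frac1{2\theta}|\le\frac1{2\theta}\}$, and $1$ is an interior point. The ring domain $\mathbb H\setminus\K$ is conformally equivalent to an annulus $\{1<|w|<R\}$. We define
\[
\kappa(\theta):=\tfrac12\log R .
\]

\begin{lemma}\label{lem:kappa}
We have $\kappa(\theta)\ge\frac\pi4\arcsin\theta$ and $\kappa(\theta)>\frac12\artanh\theta$.
\end{lemma}

\begin{proof}
By Dirichlet's principle, $2\pi/\log R$ is the least Dirichlet integral over $\mathbb H$ of a function that is $0$ on $\partial\mathbb H\cup\{\infty\}$ and $1$ on $\K$. Let $u(z):=\arcsin(\min\{\re z,\theta\})/\arcsin\theta$ for $|z|\le1$, and $u(z):=u(1/\bar z)$ for $|z|\ge1$. This function is admissible, since $\K$ is invariant under $z\mapsto1/\bar z$. Its Dirichlet integral is
\[
\frac2{\arcsin^2\theta}\int_0^\theta\frac{2\sqrt{1-x^2}}{1-x^2}\dd x=\frac4{\arcsin\theta},
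\]
which proves the first inequality.

On $\K$ we have $2\re z\ge\theta(1+|z|^2)$, and so $|\frac{z-1}{z+1}|^2\le\frac{1-\theta}{1+\theta}$. The inequality is strict at the boundary point $z=\theta$. Hence $z\mapsto\frac{z-1}{z+1}$ maps $\mathbb H\setminus\K$ onto a ring domain that properly contains the annulus with radii $\sqrt{(1-\theta)/(1+\theta)}$ and $1$. Strict monotonicity of the modulus gives $\log R>\artanh\theta$.
\end{proof}

The dilation $f\mapsto f((s/r)^{1/4}\,\cdot)$ changes $e_N(\mathcal G)$ only by bounded factors. In the proofs of this and the next subsection we may therefore assume $r=s=\pi\theta$. Then $\mathcal G$ is the unit ball of the Fourier invariant norm
\[
\|f\|_\theta:=\max\{\|f/g_\theta\|_\infty,\ \|\hat f/g_\theta\|_\infty\}.
\]
Let $\K_t:=1+t(\K-1)$. By convexity,
\begin{equation}\label{eq:dist}
\dist(\K_t,\partial\K_{t'})\ge(t'-t)\dist(1,\partial\K)\qquad(0<t<t').
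\end{equation}
From now on $n$ is large, and $\Gamma^\pm:=\partial\K_{1\pm1/n}$ is positively oriented. We first show that every function in $\mathcal G$ is a superposition of Gaussians with parameters close to $\K$.

\begin{lemma}\label{lem:rep}
For $f\in\mathcal G$ there are continuous functions $\Phi_0,\Phi_1$ on $\Gamma^+$ with $|\Phi_j|\le Cn$ and
\[
f(x)=\frac\ii2\oint_{\Gamma^+}\big(\Phi_0(z)+x\,\Phi_1(z)\big)\,g_z(x)\dd z,\qquad x\in\R .
\]
\end{lemma}

\begin{proof}
By Fourier inversion, $f$ is entire with $|f(x+\ii y)|\le\theta^{-1/2}\e^{\pi y^2/\theta}$. Write $f(\zeta)=\varphi_0(\zeta^2)+\zeta\varphi_1(\zeta^2)$ with entire $\varphi_j$. For $t=\zeta^2$ we have $2(\operatorname{Im}\zeta)^2=|t|-\re t$. Hence
\[
|\varphi_j(t)|\le C\e^{\pi(|t|-\re t)/(2\theta)}\quad(t\in\mathbb C),\qquad
|\varphi_j(t)|\le C\e^{-\pi\theta t}\quad(t\ge0),
\]
where for $\varphi_1$ and $|t|\le1$ we use the maximum principle.

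Consider the Borel transform $\Phi_j(z):=\int_0^{\infty\e^{\ii\omega}}\varphi_j(t)\,\e^{\pi zt}\dd t$, with integration along a ray. For $z\notin\mathcal D$, choose $\omega$ such that $(z-\frac1{2\theta})\e^{\ii\omega}$ is negative. The first bound gives $|\Phi_j(z)|\le C/\dist(z,\mathcal D)$. For $\re z<\theta$, choose $\omega=0$. The second bound gives $|\Phi_j(z)|\le C/(\theta-\re z)$.

By P\'olya's theorem \cite[Section~5.3]{Bo}, these integrals define a single holomorphic function on $\mathbb C\setminus\K$, and $\varphi_j(t)=\frac\ii2\oint_{\Gamma^+}\Phi_j(z)\e^{-\pi zt}\dd z$. Each point of $\Gamma^+$ comes by dilation from a point of $\partial\mathcal D$ or of the line $\re z=\theta$. It therefore satisfies $\dist(z,\mathcal D)\ge c/n$ or $\theta-\re z\ge c/n$.
\end{proof}

\begin{lemma}\label{lem:bl}
For each sign there are $n$ distinct points $z_k^\pm\in\partial\K_{1\pm2/n}$ such that the Blaschke products $B^\pm(z):=\prod_{k=1}^n(z-z_k^\pm)/(z+\overline{z_k^\pm})$ satisfy
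\[
|B^+|\le n^CR^{-n}\ \text{ on }\Gamma^+,\qquad|B^-|\ge n^{-C}R^{-n}\ \text{ on }\Gamma^-.
\]
\end{lemma}

\begin{proof}
Let $G(z,\zeta):=\log|z+\bar\zeta|-\log|z-\zeta|$ be the Green function of $\mathbb H$. The Green equilibrium measure $\mu$ of $\K$ is a probability measure on $\partial\K$ without atoms. Its potential $U^\mu(z):=\int G(z,\zeta)\dd\mu(\zeta)$ equals $\log R$ on $\K$ and is at most $\log R$ on $\mathbb H$, see \cite[Section~II.5]{ST}. Divide $\partial\K$ into $n$ arcs of measure $1/n$, and pick an interior point $\zeta_k$ of each arc. Set $z_k^\pm:=\tau(\zeta_k)$, where $\tau(z):=1+(1\pm2/n)(z-1)$.

Let $z\in\Gamma^\pm$ and $z':=\tau^{-1}(z)$. By \eqref{eq:dist}, $\dist(z',\partial\K)\ge c/n$, and $z'\in\K$ for the upper sign. Uniformly in $z$ and $\zeta\in\partial\K$ we have $G(\tau(z'),\tau(\zeta))=G(z',\zeta)+\mathcal O(1/n)$. Thus
\[
-\log|B^\pm(z)|=\sum_{k=1}^nG(z',\zeta_k)+\mathcal O(1).
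\]
The sum differs from $nU^\mu(z')$ by at most the total variation of $G(z',\cdot)$ along $\partial\K$. The term $\log|z'+\bar\zeta|$ contributes $\mathcal O(1)$ to this variation. The term $\log|z'-\zeta|$ takes values in $[\log(c/n),C]$. It has at most five monotone pieces, because $\partial\K$ consists of a segment and a circular arc. Hence $-\log|B^\pm(z)|=nU^\mu(z')+\mathcal O(\log n)$, and both estimates follow.
\end{proof}

\subsection{The optimal error}

\begin{theorem}\label{thm:gauss}
Let $\alpha=\beta=2$ and $\theta=\sqrt{rs}/\pi\in(0,1)$. For all sufficiently large $N$,
\[
N^{-C}\,\e^{-\kappa(\theta)N}\le e_N(\mathcal G)\le N^C\,\e^{-\kappa(\theta)N}.
\]
The upper bound is attained by a linear algorithm with fixed real nodes.
\end{theorem}

\begin{proof}
Let $V^\pm$ be the $2n$-dimensional space spanned by the functions $g_{z_k^\pm}(x)$ and $x\,g_{z_k^\pm}(x)$, $k=1,\dots,n$.

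\emph{Step 1: Approximation from $V^+$.} Write $B=B^+$ and $z_k=z_k^+$. Let $\Gamma_*$ be the boundary of $\{\re\zeta>1/n,\ |\zeta|<n\}$. It encloses $\K_{1+2/n}$ and has distance at least $c$ from this set. On both its straight and its circular part,
\[
|B(\zeta)|^{-2}=\prod_{k=1}^n\Big(1+\frac{4\re\zeta\,\re z_k}{|\zeta-z_k|^2}\Big)\le\Big(1+\frac Cn\Big)^n\le\e^C .
\]
For $z\in\Gamma^+$, the residue theorem gives
\[
g_z(x)-\sum_{k=1}^n\frac{B(z)}{B'(z_k)(z-z_k)}\,g_{z_k}(x)
=\frac1{2\pi\ii}\oint_{\Gamma_*}\frac{B(z)}{B(\zeta)}\,\frac{g_\zeta(x)}{\zeta-z}\dd\zeta .
\]
By Lemma~\ref{lem:bl}, the right-hand side is at most $n^CR^{-n}\e^{-\pi x^2/n}$ in modulus. We insert this into Lemma~\ref{lem:rep}. For each $f\in\mathcal G$ we obtain $p\in V^+$ with
\begin{equation}\label{eq:approx}
\|w\,(f-p)\|_\infty\le n^CR^{-n},\qquad w(x):=\e^{\pi x^2/(2n)}.
\end{equation}

\emph{Step 2: Sampling.} Let $p_1,\dots,p_{2n}$ be a basis of $V^+$. The functions $wp_j$ are linearly independent and vanish at infinity. Hence $|\det(w(x_i)p_j(x_i))_{i,j}|$ attains a positive maximum at some $(x_1,\dots,x_{2n})\in\R^{2n}$. Let $u_i\in V^+$ be the Lagrange functions for these nodes. By Cramer's rule, $\|wu_i\|_\infty\le w(x_i)$. So the projection $If:=\sum_if(x_i)u_i$ satisfies $\|w\,If\|_\infty\le2n\|wf\|_\infty$. Since $\int_\R w^{-1}=\sqrt{2n}$,
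\[
\Big\|\hat f-\sum_{i=1}^{2n}f(x_i)\,\hat u_i\Big\|_\infty\le\|f-If\|_1\le\sqrt{2n}\,(1+2n)\,\|w(f-p)\|_\infty .
\]
With \eqref{eq:approx} and $n=\lfloor N/2\rfloor$, this proves the upper bound.

\emph{Step 3: An inverse inequality on $V^-$.} Now write $B=B^-$ and $z_k=z_k^-$. Let $p\in V^-$, say $p(x)=\varphi_0(x^2)+x\varphi_1(x^2)$ with $\varphi_j(t)=\sum_kc_{jk}\e^{-\pi z_kt}$. Put $\Lambda_j(z):=\sum_kc_{jk}/(z-z_k)$. On the imaginary axis, $\Lambda_j(z)=-\pi\int_0^\infty\varphi_j(t)\e^{\pi zt}\dd t$. Substituting $t=x^2$ and passing to the even and odd parts of $p$, we find there
\[
|\Lambda_j(z)|\le\pi\|(1+|x|)\,p\|_1 .
\]
The function $B\Lambda_j$ is holomorphic on $\overline{\mathbb H}$ and vanishes at infinity, and $|B|=1$ on the imaginary axis. By the maximum principle and Lemma~\ref{lem:bl}, $|\Lambda_j|\le n^CR^n\|(1+|x|)p\|_1$ on $\Gamma^-$. Furthermore,
\[
p(x)=\frac1{2\pi\ii}\oint_{\Gamma^-}\big(\Lambda_0(z)+x\Lambda_1(z)\big)\,g_z(x)\dd z .
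\]
By \eqref{eq:dist} and the identity
$\re\frac1z-\theta=\frac\theta{|z|^2}\big(\frac1{4\theta^2}-|z-\frac1{2\theta}|^2\big)$,
both $\re z$ and $\re(1/z)$ are at least $\theta+c/n$ on $\Gamma^-$. The Fourier transform of $xg_z$ is $-\ii z^{-3/2}v\,g_{1/z}(v)$. Therefore $\|g_z\|_\theta+\|xg_z\|_\theta\le C\sqrt n$ on $\Gamma^-$, and
\[
\|p\|_\theta\le n^CR^n\,\|(1+|x|)p\|_1 .
\]
For $X\ge1$, splitting the integral at $|x|=X$ gives
\[
\|(1+|x|)p\|_1\le3X^2\|p\|_\infty+C\e^{-\pi\theta X^2/2}\|p\|_\theta .
\]
If $X$ is a sufficiently large multiple of $\sqrt n$, the last term can be absorbed into the left-hand side of the preceding inequality. Thus
\begin{equation}\label{eq:inverse}
\|p\|_\theta\le n^CR^n\,\|p\|_\infty\qquad\text{for all }p\in V^-.
\end{equation}

\emph{Step 4: The lower bound.} Take $n=\lfloor N/2\rfloor+1$, so that $\dim V^->N$. Given the nodes of a run on the zero function, there is a function $f$ with $\hat f\in V^-$ and $\|f\|_\theta=\|\hat f\|_\theta=1$ that vanishes at all of them. By \eqref{eq:inverse}, $\|\hat f\|_\infty\ge n^{-C}R^{-n}$. Now \eqref{eq:fool} completes the proof.
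\end{proof}

Step 4 also applies when the $N$ samples are replaced by $N$ arbitrary linear functionals.

\begin{remark}\label{rem:trap}\upshape
The sampling polynomial itself, and not only the bound \eqref{eq:PT}, is exponentially worse. Let $N=LP$ and $s<s'<\pi^2/r$, and consider two functions in $\mathcal G$.

First let $\hat f(v)=c\,v\,\e^{-s'v^2}$. Since $s_{P,L}(-P/2)=s_{P,L}(P/2)$, the error is at least $c\,\e^{-s'P^2/4}$. Next let $f(x)=c\,\e^{-rx^2}$, and integrate $\hat f-s_{P,L}$ against $\e^{-\pi\ii Lv}$ over $[-P/2,P/2]$. The polynomial contributes zero because $-LP/2\notin[LP]$. So the error is at least $P^{-1}\big(c\,\e^{-rL^2/4}-C\e^{-sP^2/(4\theta^2)}\big)$.

Use the first function if $sP^2\le\pi\theta N$. Otherwise $rL^2<\pi\theta N<sP^2$, and we use the second. Since $s'$ may be arbitrarily close to $s$, the worst-case error of $s_{P,L}$ is at least $\e^{-(\pi\theta/4+o(1))N}$. By Lemma~\ref{lem:kappa}, $\kappa(\theta)>\pi\theta/4$. For $\theta=0.9$, for example, $\pi\theta/4<0.707$ and $\kappa(\theta)>0.879$. As $\theta\to1$, the ratio of the two exponents tends to infinity.
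\end{remark}

\subsection{Other exponential classes}

The Gaussian case lies on the line $1/\alpha+1/\beta=1$. When $1/\alpha+1/\beta>1$, a comparable gain is not possible.

\begin{theorem}\label{thm:sub}
Let $1/\alpha+1/\beta>1$, and define $t_N$ by $4(t_N/r)^{1/\alpha}(t_N/s)^{1/\beta}=N$. Then $e_N(\mathcal E)=\e^{-(1+o(1))t_N}$, and suitable sampling polynomials attain this rate.
\end{theorem}

\begin{proof}
Put $L:=2(t_N/r)^{1/\alpha}$ and $P:=2(t_N/s)^{1/\beta}$, so that $LP=N$. Note that $\log N=o(t_N)$. The upper bound follows from \eqref{eq:PT} after rounding $L$ and $P$ down to even integers, since $\delta(f,L)\le C\e^{-r(L/2)^\alpha}$ and $\delta(\hat f,P)\le C\e^{-s(P/2)^\beta}$.

For the lower bound, choose $\alpha'>\alpha$ and $\beta'>\beta$ with $1/\alpha'+1/\beta'>1$. By \cite[Chapter~IV]{GS}, there is a continuous $\phi\ne0$ with $|\phi(x)|\le C\e^{-c|x|^{\alpha'}}$ and $|\hat\phi(v)|\le C\e^{-c|v|^{\beta'}}$. The even function $\rho(x):=|\phi(x)|^2+|\phi(-x)|^2$ obeys bounds of the same form. The window $\chi:=1_{[-L/2,L/2]}*\rho$ is at least $c$ on $[-L/2,L/2]$ for large $N$. Given $N$ nodes, choose coefficients with $\sum_k|c_k|^2=1$ such that
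\[
f(x):=\chi(x)\sum_{k=0}^Nc_k\,\e^{2\pi\ii(k-N/2)x/L}
\]
vanishes at all of them. Then $\|f\|_2^2\ge cL$ and $\|\hat f\|_1\le CL\sqrt N$, so $\|\hat f\|_\infty\ge c/\sqrt N$. Moreover,
\[
|f(x)|\le N^C\e^{-c(|x|-L/2)_+^{\alpha'}},\qquad|\hat f(v)|\le N^C\e^{-c(|v|-P/2)_+^{\beta'}}.
\]
Fix $\varepsilon>0$. The expression $r(L/2+y)^\alpha-cy^{\alpha'}$ is at most $(1+\varepsilon)^\alpha t_N$ for $0\le y\le\varepsilon L/2$. For large $N$ it is negative when $y>\varepsilon L/2$. The same argument applies to $\hat f$. Hence $\e^{-(1+o(1))t_N}f\in\mathcal E$, and \eqref{eq:fool} gives the claim.
\end{proof}

\section{Computational cost}\label{sec:cost}

An NFFT evaluates a trigonometric polynomial of length $M$ at $K$ nodes in $\mathcal O(M\log M+K\log(1/\varepsilon))$ operations, with an error of at most $\varepsilon$ times the $\ell^1$-norm of the coefficients \cite[Chapter~7]{PPST}. Up to a phase factor, each sum $T_{Q_j}h_j(v)$ is a trigonometric polynomial in $v/q$ of length $\mathcal O(Q_jL_j+1)$.

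With the parameters of Corollary~\ref{cor:poly} and $N\asymp LP$, formula \eqref{eq:corr} thus requires $1+\nu J=\mathcal O(\log^2N)$ NFFTs of total length $\mathcal O(N)$. The coefficient norms are at most $N^C$, and medians do not amplify uniform perturbations. So $\varepsilon=N^{-C}$ suffices, and $K$ values of $\hat f$ are obtained with the accuracy of Corollary~\ref{cor:poly} in
\[
\mathcal O(N\log N+K\log^3N)
\]
arithmetic operations. The better rate in $N$ is therefore also a better rate in the arithmetic work.

In the Gaussian case with $r=s=\pi\theta$, the output $\sum_if(x_i)\hat u_i$ is a linear combination of the $2n\le N$ functions $g_{1/z_k^+}(v)$ and $v\,g_{1/z_k^+}(v)$. Once the nodes and the $\hat u_i$ are known, $K$ values cost $\mathcal O(N^2+KN)$ operations. These data do not depend on $f$, but they are defined through an equilibrium measure and an extremal problem. We do not analyse the cost of computing them or the effect of rounding errors.

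\section{Conclusion}

Under polynomial decay of $f$ and $\hat f$, the rate of \eqref{eq:PT} is the best deterministic one, and a randomized correction improves it by a power of $N$ to the best randomized one. Under Gaussian decay with $rs<\pi^2$, a deterministic method improves it exponentially, and the optimal exponent is $\kappa(\theta)$. The optimal exponent for $1/\alpha+1/\beta=1$ with $\alpha\ne2$ is not determined here. The exact power of $N$ in Theorem~\ref{thm:gauss} also remains open.

\end{document}
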